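\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\eps}{\varepsilon_N}

\begin{document}

\title{R\'{e}nyi Entropies of Order at Least Two Polarize\\ within a Bounded Window under Reed--Muller Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Shannon entropy, the passage from uniform to deterministic bits in a transformation of length $N$ generally takes at least about $\sqrt N$ indices. We show that for the chain-rule conditional R\'{e}nyi entropy of any order $\alpha\in[2,\infty]$ it takes a bounded number, once the outputs of Ar{\i}kan's transformation are sorted by the Hamming weight of their indices. For a binary memoryless source with finite side information and conditional entropy $h\in(0,1)$, the entropy of the $i$th output given its predecessors and the side information is within $3\cdot2^{-|i-Nh|}+\exp(-N^{1/2-o(1)})$ of $1$ if $i\le Nh$, and of $0$ otherwise. For uniform bits with erasure side information the window is bounded at every order above one. Consequently, on independent bits that each have collision entropy at least $h$, one fixed matrix meets the bound of the leftover hash lemma up to a negligible error. We also show that the weight enumerator of a Reed--Muller code of rate bounded away from $0$ and $1$ equals the random-code average up to a factor $1+o(1)$, uniformly on $[0,1]$. The proof combines a stability theorem for Samorodnitsky's inequality with the recent erasure scaling theorem of Hassani, Kudekar, Mondelli and Urbanke.
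\end{abstract}

\section{Introduction}

Ar{\i}kan's transformation \cite{arikan2009,arikan2010} turns $N$ samples of a binary memoryless source into $N$ bits, most of which are nearly uniform or nearly determined given their predecessors. The number of exceptions controls how far a finite-length scheme stays from its limit. For Shannon entropy, large kernels bring this number close to $\sqrt N$ \cite{gry}, and the fluctuations of the information content prevent anything better \cite{strassen}. Does the same barrier hold for the collision entropy and the min-entropy, the measures used in privacy amplification?

We show that it does not, and that Ar{\i}kan's own matrix, with its outputs reordered, leaves only a bounded number of exceptions. All alphabets below are finite, and $\log$ is to base $2$.

\begin{definition}[R\'{e}nyi entropy \cite{renyi}]
For $\alpha\in(0,1)\cup(1,\infty)$,
\[
H_\alpha(X)=\frac1{1-\alpha}\log\sum_xP_X(x)^\alpha .
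\]
The orders $1$ and $\infty$ are defined as limits.
\end{definition}

\begin{definition}[conditional R\'{e}nyi entropy \cite{jizba}]\label{def:cond}
$H_\alpha(X|Y)=H_\alpha(X,Y)-H_\alpha(Y)$. Equivalently, for finite $\alpha\neq1$,
\begin{equation}\label{eq:escort}
2^{(1-\alpha)H_\alpha(X|Y)}=\sum_y\tilde P(y)\sum_xP_{X|Y}(x|y)^\alpha,
\qquad \tilde P(y)=\frac{P_Y(y)^\alpha}{\sum_{y'}P_Y(y')^\alpha}.
\end{equation}
\end{definition}

This entropy obeys the chain rule, is additive over independent pairs, and lies in $[0,1]$ when $X$ is a bit.

Zheng, Liu and Ling \cite{zll} showed that it polarizes under Ar{\i}kan's transformation, and Hirche \cite{hirche} gave a second proof. Two problems were left open in \cite{zll}: how fast the synthetic entropies polarize, and how to estimate them for large $N$. A natural benchmark is the leftover hash lemma \cite{ill,bbcm}. If each of $N$ independent bits has collision entropy $h$, a random linear hash to $k$ bits has average collision probability at most $2^{-k}+2^{-Nh}$. Even at $k=Nh$, only about one bit of entropy is missing.

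For polar and Reed--Muller (RM) codes, the best bounds that we know come from Samorodnitsky's inequality \cite{sam}, extended to all real orders $\alpha\ge2$ in \cite{aho}. It bounds the missing R\'{e}nyi entropy by a Shannon equivocation on the binary erasure channel (BEC). Since RM codes achieve the capacity of the BEC \cite{kkmpsu}, it determines their weight enumerators up to a factor $2^{o(N)}$ \cite{hss}. It also gives optimal first-order rates for smoothing \cite{pb}. The recent theorem of Hassani, Kudekar, Mondelli and Urbanke \cite{hkmu} improves $o(N)$ to $N^{1/2+o(1)}$. This route cannot go further, because at capacity the equivocation of every linear code is at least of order $\sqrt N$.

In this paper we replace the factor $2^{N^{1/2+o(1)}}$ by $1+o(1)$. We read the polar outputs in the RM order, whose Shannon polarization was discovered by Abbe and Ye \cite{ay}. For this order, Theorem~\ref{thm:main} answers both questions of \cite{zll} at $\alpha\ge2$ whenever $0<H_\alpha(X|Y)<1$. The transition takes place within a bounded distance of the index $NH_\alpha(X|Y)$, and at $\alpha=2$ each synthetic entropy has a closed form up to a negligible error. For $1<\alpha<2$ we obtain such a result only for erasure side information. Section~\ref{sec:disc} shows that a bounded window is generally impossible for $0<\alpha\le1$.

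\section{Polarization within a Bounded Window}

\subsection{One Basic Transformation}

For a bit $X$ with side information $Y$, put
\[
z(X|Y)=2^{1-H_\alpha(X|Y)}-1\in[0,1].
\]
The next lemma is a variant of the two-point inequalities behind \cite{sam,aho}. Its equality case at order $2$ appears in \cite{hirche}.

\begin{lemma}\label{lem:basic}
Let $2\le\alpha\le\infty$, and let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent, with $X_1,X_2$ binary. Then
\begin{equation}\label{eq:basic}
z(X_1\oplus X_2|Y_1Y_2)\le z(X_1|Y_1)\,z(X_2|Y_2).
\end{equation}
Equality holds if $\alpha=2$, and if $\alpha=\infty$ and there is no side information.
\end{lemma}

\begin{proof}
Let $\alpha<\infty$ and $\tau=\alpha-1\ge1$. For $d\in[0,1]$ define
\[
K_\beta(d)=\tfrac12\big[(1+d)^\beta+(1-d)^\beta\big],\qquad g(d)=K_\alpha(d)^{1/\tau}-1 .
\]
Then $g$ increases from $g(0)=0$ to $g(1)=1$.

(I) We show that $g(d_1d_2)\le g(d_1)g(d_2)$. Let $d=\tanh x\in(0,1)$, and let a dot denote differentiation with respect to $\ln d$. Put $y=K_\alpha/K_\tau-1=\tanh x\,\tanh\tau x$. Using $\dot K_\alpha=\alpha(K_\alpha-K_\tau)$, we compute
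\[
\dot g=\frac\alpha\tau\,\frac{(1+g)y}{1+y},\qquad
m:=\frac{\dot y}{y}=1+\frac{\tau\sinh2x}{\sinh2\tau x}.
\]
The function $m$ is nonincreasing in $d$, since $u\coth u$ increases for $u>0$. The function $\beta\mapsto\ln K_\beta$ is convex and vanishes at $1$, so its slope over $[1,\alpha]$ is at most its slope over $[\tau,\alpha]$. This says that $g\le y$. Hence $\dot g\le\frac\alpha\tau y=\frac\alpha\tau\dot y/m$. Integrating from $d=0$ and using the monotonicity of $m$ gives $g\le\frac\alpha\tau y/m$. Therefore
\[
\frac{\mathrm d}{\mathrm d\ln d}\,\ln\frac{\dot g}{g}
=\frac{\dot y}{y(1+y)}-\frac{\dot g}{g(1+g)}
=\frac1{1+y}\Big(m-\frac{\alpha y}{\tau g}\Big)\le0 .
\]
So $u\mapsto\ln g(e^u)$ is concave on $(-\infty,0]$. It vanishes at $0$, and is therefore subadditive, as required.

(II) Let $D_j=|P_{X_j|Y_j}(0|y_j)-P_{X_j|Y_j}(1|y_j)|$, with $y_1,y_2$ drawn independently from the laws $\tilde P$ in \eqref{eq:escort}. Write $z_j=z(X_j|Y_j)$. By \eqref{eq:escort},
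\[
1+z_j=\|1+g(D_j)\|_\tau,\qquad 1+z(X_1\oplus X_2|Y_1Y_2)=\|1+g(D_1D_2)\|_\tau .
\]
For a constant $\lambda\in[0,1]$, Minkowski's inequality gives
\[
\|1+\lambda g(D_j)\|_\tau\le1-\lambda+\lambda\|1+g(D_j)\|_\tau=1+\lambda z_j .
\]
Apply (I), then this bound conditionally on $D_2$ with $\lambda=g(D_2)$, and then again with $\lambda=z_1$. This proves \eqref{eq:basic}.

For $\alpha=2$ we have $g(d)=d^2$ and $\tau=1$, so every step is an equality. The case $\alpha=\infty$ follows by taking the limit. Without side information, $z$ is then the absolute bias, which is multiplicative.
\end{proof}

For a linear code $\cC\subseteq\mathbb F_2^N$ and $S\subseteq[N]=\{1,\dots,N\}$, let $\nu_\cC(S)$ be the dimension of the subcode of words supported in $S$. We write $\Prob_x$ and $\E_x$ when $S$ contains each coordinate independently with probability $x$. The weight enumerator of $\cC$ is
\[
W_\cC(x)=\sum_{c\in\cC}x^{|c|}=\E_x2^{\nu_\cC(S)} .
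\]
Lemma~\ref{lem:basic} extends to every linear map by the usual replacement of one coordinate at a time; compare \cite{hkmu2}.

\begin{lemma}\label{lem:code}
Let $2\le\alpha\le\infty$, and let $(X^j,Y^j)$, $j\in[N]$, be independent with $z(X^j|Y^j)\le x\le1$. If the $k$ rows of $\mathbf M$ form a basis of $\cC$, then
\[
2^{\,k-H_\alpha(\mathbf MX^{1:N}|Y^{1:N})}\le W_\cC(x).
\]
Equality holds in the two equality cases of Lemma~\ref{lem:basic} if every $z(X^j|Y^j)$ equals $x$.
\end{lemma}

\begin{proof}
Let $S$ contain each $j$ independently with probability $z_j=z(X^j|Y^j)$. We prove by induction on $N$ that, for every binary matrix $\mathbf M$,
\begin{equation}\label{eq:rank}
\Gamma(\mathbf M):=2^{-H_\alpha(\mathbf MX^{1:N}|Y^{1:N})}\le\E\,2^{-\operatorname{rank}\mathbf M_{S^c}},
\end{equation}
where $\mathbf M_{S^c}$ consists of the columns outside $S$. The case $N=0$ is trivial, and a zero column can be dropped. Let the last column be $u\ne0$. Let $\mathbf M'$ consist of the other columns, and let $\mathbf M''$ be $\mathbf M'$ followed by the quotient map modulo $u$.

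Choose a linear functional $\ell$ with $\ell(u)=1$, and put $A=\mathbf M''X^{1:N-1}$ and $B=\ell(\mathbf M'X^{1:N-1})$. Then $\mathbf M'X^{1:N-1}$ is equivalent to $(A,B)$, and $\mathbf MX^{1:N}$ to $(A,B\oplus X^N)$. Apply Lemma~\ref{lem:basic} to $(X^N,Y^N)$ and to $B$ with side information $(A,Y^{1:N-1})$. With the chain rule this gives
\[
\Gamma(\mathbf M)\le z_N\Gamma(\mathbf M')+\tfrac12(1-z_N)\Gamma(\mathbf M'').
\]
The right side of \eqref{eq:rank} satisfies the same recursion with equality, which proves \eqref{eq:rank}. For a basis of $\cC$ we have $\operatorname{rank}\mathbf M_{S^c}=k-\nu_\cC(S)$, and $\E\,2^{\nu_\cC(S)}=\sum_{c\in\cC}\prod_{j:c_j=1}z_j\le W_\cC(x)$. In the equality cases no step loses anything.
\end{proof}

\subsection{The Sorted Recursive Transformation}

Let $N=2^n$ and $U^{1:N}=X^{1:N}\mathbf G_N$, where $\mathbf G_N=\mathbf B_N\big[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\big]^{\otimes n}$ and $\mathbf B_N$ is the bit-reversal matrix. Sort the bits $U^i$ by increasing Hamming weight of the binary expansion of $i-1$, keeping the natural order within each weight. Call the sorted sequence $V^{1:N}$, and put
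\[
H_N(i)=H_\alpha(V^i|Y^{1:N}V^{1:i-1}).
\]
The map $X^{1:N}\mapsto V^{1:N}$ takes $O(N\log N)$ binary additions. It depends neither on the source nor on $\alpha$.

To describe it as a family of codes, identify $J\subseteq[n]$ with the integer $\sum_{l\in J}2^{l-1}$, and order the sets first by size and then by this integer. After the inputs are indexed by the points $\zeta\in\mathbb F_2^n$, the output belonging to $J$ is the inner product of $X^{1:N}$ with the monomial $\prod_{l\in J}\zeta_l$. Let $\cC_{n,k}$ be the span of the first $k$ monomials. Then $V^{1:k}$ is the image of $X^{1:N}$ under a generator matrix of $\cC_{n,k}$. Each code $\RM(r,n)$, spanned by the monomials of degree at most $r$, belongs to this family.

Fix $\delta\in(0,1/2)$. In the rest of this section and in Section~\ref{sec:proof}, $c$ and $C$ denote positive constants that depend only on $\delta$ and, where it occurs, on a parameter $q>1$. We write $\eps$ for any quantity satisfying
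\[
|\eps|\le\exp\big(-N^{1/2}\,2^{-C\sqrt n}\big)\qquad\text{for all }n\ge C .
\]
The constants and $\eps$ may change from line to line. In particular, $\eps$ absorbs polynomial factors in $N$.

\begin{theorem}\label{thm:main}
Let $h\in[\delta,1-\delta]$, and let $(X^j,Y^j)$, $j\in[N]$, be independent pairs with $X^j$ binary.

(a) If $2\le\alpha\le\infty$ and $H_\alpha(X^j|Y^j)\ge h$ for all $j$, then for $0\le k\le N$,
\begin{equation}\label{eq:hash}
H_\alpha(V^{1:k}|Y^{1:N})\ge-\log\big(2^{-k}+2^{-Nh}\big)-\eps .
\end{equation}

(b) If $2\le\alpha\le\infty$ and the pairs are i.i.d.\ with $H_\alpha(X|Y)=h$, then for $i\in[N]$,
\[
\big|H_N(i)-\mathbf 1\{i\le Nh\}\big|\le3\cdot2^{-|i-Nh|}+\eps .
\]

(c) Let the pairs be i.i.d.\ with $H_\alpha(X|Y)=h$, and assume one of the following:
\begin{itemize}
\item $\alpha=2$ and $q=2$;
\item $\alpha=\infty$, there is no side information, and $q=2$;
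\item $1<\alpha<\infty$, $X$ is uniform, $Y$ is the output of a BEC with input $X$, and $q=2^{\alpha-1}$.
\end{itemize}
Then for $0\le k\le N$ and $i\in[N]$,
\[
H_\alpha(V^{1:k}|Y^{1:N})=-\log_q\big(q^{-k}+q^{-Nh}\big)+\eps,\qquad
H_N(i)=\log_q\frac{q+q^{\,i-Nh}}{1+q^{\,i-Nh}}+\eps .
\]
\end{theorem}

The errors in (a) and (b) are uniform in $\alpha$ and in the source. The theorem rests on the following result, which is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:Z}
Fix a real number $q>1$. If $\cC=\cC_{n,k}$ with $\delta\le k/N\le1-\delta$, then uniformly in $x\in[0,1]$,
\begin{equation}\label{eq:Z}
\E_x\,q^{\nu_\cC(S)}=(1+\eps)\Big(1+q^{\,k-N}(1-x+qx)^N\Big).
\end{equation}
The lower bound in \eqref{eq:Z} holds for every linear code of length $N$ and dimension $k$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L(k)=H_\alpha(V^{1:k}|Y^{1:N})$ and $k_0=\lceil\delta N/2\rceil$. Suppose first that $k_0\le k\le N-k_0$, so that Theorem~\ref{thm:Z} applies with $\delta/2$ in place of $\delta$. For $q=2$ and $x=2^{1-h}-1$, the right side of \eqref{eq:Z} is $(1+\eps)(1+2^{k-Nh})$. Lemma~\ref{lem:code} now gives (a), and the formula for $L(k)$ in the first two cases of (c).

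In the third case, draw $y^{1:N}$ from $\tilde P$. The set $S$ of unerased positions has law $\Prob_x$ for some $x$. Given $y^{1:N}$, the vector $V^{1:k}$ is uniform on $2^{k-\nu_\cC(S)}$ values. So \eqref{eq:escort} gives $q^{k-L(k)}=\E_xq^{\nu_\cC(S)}$. For a single bit the same computation reads $q^{1-h}=1-x+qx$, and \eqref{eq:Z} again gives the formula.

Both $L(k)$ and $k-L(k)$ are nondecreasing in $k$. For $k<k_0$ we therefore have $0\le k-L(k)\le k_0-L(k_0)\le\eps$. For $k>N-k_0$ we have $L(k)\ge L(N-k_0)\ge Nh-\eps$, and in (c) also $L(k)\le L(N)=Nh$. In both ranges $-\log_q(q^{-k}+q^{-Nh})=\min\{k,Nh\}+\eps$. This completes (a) and (c), since $H_N(i)=L(i)-L(i-1)$.

For (b), use $1-H_N(i)\le i-L(i)$ when $i\le Nh$, and $H_N(i)\le Nh-L(i-1)$ when $i>Nh$. Then apply (a) and $\log(1+u)\le3u/2$.
\end{proof}

Privacy amplification is usually stated with the entropy $\bar H_\alpha(X|Y)$ obtained by putting $P_Y$ in place of $\tilde P$ in \eqref{eq:escort}. This is Definition~\ref{def:cond} for the source with the same $P_{X|Y}$ and with $Y$-marginal proportional to $P_Y^{1/\alpha}$. Moreover, $k-\bar H_\alpha(V^{1:k}|Y^{1:N})$ is the R\'{e}nyi divergence $D_\alpha$ from an ideal key. So part (a) gives a leftover hash lemma with no seed.

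\begin{corollary}
Let $2\le\alpha<\infty$ and $h\in[\delta,1-\delta]$. If the pairs $(X^j,Y^j)$ are independent with $X^j$ binary and $\bar H_\alpha(X^j|Y^j)\ge h$, then for $0\le k\le N$,
\[
D_\alpha\big(P_{V^{1:k}Y^{1:N}}\,\big\|\,\mathrm{Unif}(\mathbb F_2^k)\times P_{Y^{1:N}}\big)\le\log\big(1+2^{k-Nh}\big)+\eps .
\]
\end{corollary}

By Lemma~\ref{lem:code} and the last sentence of Theorem~\ref{thm:Z}, no linear map improves this by more than $\eps$ when $\alpha=2$ and every pair has entropy exactly $h$. The case $q=2$ of Theorem~\ref{thm:Z} also gives the following.

\begin{corollary}\label{cor:weights}
If an RM code has length $N$, dimension $k$ and rate in $[\delta,1-\delta]$, then uniformly in $x\in[0,1]$ its weight enumerator equals
\[
(1+\eps)\big(1+2^{k-N}(1+x)^N\big).
\]
\end{corollary}

Up to a factor $1+\eps$, this is the average enumerator of a code with $N-k$ uniformly random parity checks. The exponent $N^{1/2+o(1)}$ in the error cannot be improved. Indeed, for a small fixed $x>0$, one codeword of minimum weight already contributes $\exp(-N^{1/2+o(1)})$.

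\subsection{An Example}

Take $\alpha=2$ and suppose that $Nh$ is an integer. For every source, Theorem~\ref{thm:main}(c) gives the following limiting values.
\[
\begin{array}{c|cccccccc}
i-Nh&-3&-2&-1&0&1&2&3&4\\ \hline
H_N(i)&0.918&0.848&0.737&0.585&0.415&0.263&0.152&0.082
\end{array}
\]
Part (b) also locates the opposite extremal states observed in \cite{zll}. For $\alpha,\alpha'\ge2$, a sorted bit is nearly uniform at order $\alpha$ and nearly deterministic at order $\alpha'$ precisely when $NH_{\alpha'}(X|Y)<i<NH_\alpha(X|Y)$, apart from a bounded number of indices. Here both entropies are assumed to lie in $(0,1)$.

The rule for breaking ties matters. By Corollary~\ref{cor:weights}, the enumerator of a self-dual RM code at $x=\sqrt2-1$ tends to $2$. If ties were broken in the reverse order, the family would contain the direct product of two such codes, for which the limit is $4$.

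\section{Proof of Theorem~\ref{thm:Z}}\label{sec:proof}

Throughout, $n$ is large, and we put $t=\ln q$, $\theta=1-k/N$, $\cC=\cC_{n,k}$ and
\[
\nu(S)=\nu_\cC(S),\qquad \rho(S)=|S|-\nu(S),\qquad \nu^*(S)=\nu_{\cC^\perp}(S^c).
\]
The function $\nu$ is supermodular, and adding one element to $S$ raises it by $0$ or $1$. Hence $\rho$ is nondecreasing and submodular. The projection of $\cC$ on $S^c$ has dimension $k-\nu(S)=|S^c|-\nu^*(S)$, so
\begin{equation}\label{eq:dual}
\nu(S)=|S|-\theta N+\nu^*(S),\qquad \nu^*(S)=\theta N-\rho(S).
\end{equation}

The two terms of \eqref{eq:Z} come from the sets with $\nu=0$ and from those with $\nu^*=0$. We call $S$ \emph{mixed} if $\nu(S)\ge1$ and $\nu^*(S)\ge1$. The task is to show that mixed sets contribute a negligible amount even when the two terms are equal. If sets with $\nu$ and $\nu^*$ both large did contribute, Samorodnitsky's inequality would be nearly tight for them. We show that this would produce a set $T$, far from $\emptyset$ and $[N]$, that supports almost its proportional share of the code. The codes $\cC_{n,k}$ have no such set.

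\subsection{Three Properties of the Codes}

For a linear code $\cA$ of rate $R_\cA$, let $\Delta(\cA)=\E_{1-R_\cA}\nu_\cA(S)$. This is its Shannon equivocation on the BEC of capacity $R_\cA$. The one deep result that we import is the following.

\begin{proposition}[{\cite[Lemma 2.2 and Theorem 3.1(i)]{hkmu}}]\label{prop:hkmu}
There is an absolute constant $C$ such that $\Delta(\RM(r,n))\le C\,2^{2n/3}$ for all $n\ge1$ and $0\le r\le n$.
\end{proposition}

In \cite{hkmu} this appears as follows. There is a random variable $\mathsf T$ with mean $1-R$ such that $\E_x\nu=N\,\E(x-\mathsf T)_+$, and $\operatorname{Var}\mathsf T\le C_\eta N^{-1+\eta}$ for every $\eta\in(0,1)$. The proposition is the case $x=1-R$, $\eta=1/3$, combined with the Cauchy--Schwarz inequality.

Our family is closed under duality: $\cC_{n,k}^\perp=\cC_{n,N-k}$. Indeed, the monomials of $J$ and $J'$ are orthogonal unless $[n]\setminus J'\subseteq J$. Complementation reverses our order, and a set never precedes one of its subsets. So this inclusion is impossible when $J$ is among the first $k$ sets and $J'$ among the first $N-k$.

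Let $d_j=\min\{|T|:\nu(T)\ge j\}$ be the generalized Hamming weights of $\cC$. Part (a) below uses the coupling of erasure patterns from \cite{hkmu}. Parts (b) and (c) use Wei's recursion \cite{wei}.

\begin{lemma}\label{lem:three}
Let $\delta\le k/N\le1-\delta$. Then:

(a) $\E_\theta\nu\le CN^{11/12}$.

(b) $\rho(T)-\theta|T|\ge c\,n^{-1/2}\min\{|T|,N-|T|\}$ for every $T\subseteq[N]$.

(c) $d_1\ge N^{1/2}2^{-C\sqrt n}$, and $d_j\ge jN^{c}$ for $1\le j\le N^{119/120}$.
\end{lemma}

\begin{proof}
Say that a code of our family has level $r$ if it lies between $\RM(r-1,n)$ and $\RM(r,n)$. By Hoeffding's inequality, the level of $\cC$ satisfies $|r-n/2|\le C\sqrt n$.

Let $\cJ$ be the family of the first $k$ sets. Splitting along the variable $\zeta_n$ gives $\cC=\{(u,u+v):u\in\cA,\ v\in\cB\}$. Here $\cA$ is spanned by the sets $J\subseteq[n-1]$ with $J\in\cJ$, and $\cB\subseteq\cA$ by those with $J\cup\{n\}\in\cJ$. Both codes belong to our family. Their rates are $R_\cC\pm\gamma$, where $\gamma=(\dim\cA-\dim\cB)/N$. Among the sets of size $r$, those avoiding $n$ come first. Hence one of the following holds:
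\begin{itemize}
\item (Case 1) $\cB=\RM(r-2,n-1)$, and $\cA$ has level $r$.
\item (Case 2) $\cA=\RM(r,n-1)$, and $\cB$ has level $r-1$.
\end{itemize}
In both cases $\gamma\le2^{-n}\binom nr$. Write $S=(S_0,S_1)$ according to the two halves. Mapping a codeword to $v$, or to $u$, and counting image and kernel gives
\begin{align}
\nu_\cC(S)&\le\nu_\cA(S_0\cap S_1)+\nu_\cB(S_0\cup S_1),\label{eq:split1}\\
\nu_\cC(S)&\le\nu_\cA(S_0)+\nu_\cB(S_1).\label{eq:split2}
\end{align}
Since $\cB\subseteq\cA$, exchanging the halves preserves $\cC$. So we may assume $|S_0|\le|S_1|$ in \eqref{eq:split2}. These splitting facts hold at every rate.

(I) We prove (a). Suppose that $\gamma\le\theta(1-\theta)$. For each pair of corresponding coordinates in the two halves, keep both marginals equal to $\theta$, but raise the probability that both lie in $S$ from $\theta^2$ to $\theta-\gamma$. Doing this one pair at a time cannot decrease $\E\nu$, by supermodularity. Afterwards $S_0\cap S_1$ has law $\Prob_{\theta-\gamma}$ and $S_0\cup S_1$ has law $\Prob_{\theta+\gamma}$. So \eqref{eq:split1} gives
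\begin{equation}\label{eq:subadd}
\Delta(\cC)\le\Delta(\cA)+\Delta(\cB).
\end{equation}

Split $\lfloor n/12\rfloor$ times, each time setting aside the RM component from Case 1 or Case 2 and continuing with the other. Every code that is split has $n'$ variables and a level $r'$ with $5/11-o(1)\le r'/n'\le6/11+o(1)$. Each of the first four steps away from $r'$, in either direction, multiplies the binomial coefficient by at least $4/5$. As $\sum_{l=1}^4(4/5)^l>2$, the rate $R'$ of this code satisfies
\[
R'(1-R')\ge\tfrac12\min\{R',1-R'\}\ge2^{-n'}\tbinom{n'}{r'} .
\]
Thus \eqref{eq:subadd} applies at every step. The RM components contribute at most $CN^{2/3}$ in total by Proposition~\ref{prop:hkmu}. The remaining code contributes at most its length, which is at most $2N^{11/12}$.

(II) We prove (b). Put $\kappa_\cC=(k-2|\{J\in\cJ:1\in J\}|)/N$. Then $N\kappa_\cC$ counts the sets $J\in\cJ$ with $1\notin J$ and $J\cup\{1\}\notin\cJ$, so $\kappa_\cC\ge0$. We claim that for all $n\ge1$ and all $k$,
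\begin{equation}\label{eq:iso}
\nu_\cC(T)\le R_\cC|T|-\kappa_\cC\min\{|T|,N-|T|\}.
\end{equation}
For $n=1$ this is immediate for each of $k=0,1,2$. For $n\ge2$ we have $\kappa_\cC=(\kappa_\cA+\kappa_\cB)/2$. Replacing $n$ by $1$ moves a set earlier in the order, so at least as many members of $\cJ$ contain $1$ as contain $n$. Hence $\kappa_\cC\le\gamma$.

Let $b=|T_1|-|T_0|\ge0$ and $\mu=\min\{|T|,N-|T|\}$. For $i=0,1$ we have $\min\{|T_i|,N/2-|T_i|\}\ge(\mu-b)/2$. By \eqref{eq:split2} and induction,
\[
\nu_\cC(T)\le R_\cC|T|-\gamma b-\kappa_\cC(\mu-b)\le R_\cC|T|-\kappa_\cC\mu,
\]
which proves \eqref{eq:iso}. In Case 1, $N\kappa_\cC$ counts every set of size $r-1$ that contains $n$ but not $1$. In Case 2, it counts every set of size $r$ that contains neither. So $N\kappa_\cC\ge\min\{\binom{n-2}{r-2},\binom{n-2}{r}\}\ge cN/\sqrt n$, and (b) follows.

(III) We prove (c). Since $\cC\subseteq\RM(r,n)$, we have $d_1\ge2^{n-r}$. Let $\lambda>1$ and $\beta=\log(1+\lambda)$. For $0\le u\le v$ we have $\lambda u^\beta+v^\beta\le(u+v)^\beta$, because $(u+v)^\beta-v^\beta$ is nondecreasing in $v$ and equals $\lambda u^\beta$ at $v=u$. Induction on $n$ with \eqref{eq:split2}, starting from $n=0$, now gives
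\[
\nu_{\RM(r,n)}(T)\le\lambda^{r-n}|T|^\beta
\]
for every integer $r$. Here $\RM(r,n)$ is zero for $r<0$ and the whole space for $r\ge n$.

Fix $\lambda$ so close to $1$ that $(\frac{1+\lambda}2)^{239/240}<\lambda^{1/2}$. For our level $r$, the last bound then gives $\nu(T)\le N^{-c}|T|$ whenever $|T|\le N^{239/240}$. Hence $d_j\ge\min\{jN^c,N^{239/240}\}$, which implies (c).
\end{proof}

\subsection{Stability of Samorodnitsky's Inequality}

For $s>0$ define
\[
p_s=\frac{e^{s\theta}-1}{e^s-1},\qquad \bar p_s=p_se^{s(1-\theta)} .
\]
Then $1-p_s+p_se^s=e^{s\theta}$ and $1-\bar p_s=(1-p_s)e^{-s\theta}$. Convexity gives $p_s<\theta$. Direct calculation gives
\begin{equation}\label{eq:curve}
D(\bar p_s\|p_s)=s(\bar p_s-\theta),\qquad
\frac1{p_s(1-p_s)}\,\frac{\mathrm dp_s}{\mathrm ds}=-\frac{\bar p_s-\theta}{\bar p_s-p_s},
\end{equation}
where $D$ is relative entropy in nats. In particular $\bar p_s>\theta$. For $s\in[t/2,2t]$, consecutive terms of $0<p_s<\theta<\bar p_s<1$ differ by at least $c$.

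Write $\E^T_{x,y}$ when the coordinates enter $S$ independently, with probability $x$ inside $T$ and $y$ outside $T$.

\begin{lemma}\label{lem:stab}
Let $G$ be a function on the subsets of $[N]$ whose increments $b_i(S)=G(S\cup\{i\})-G(S\setminus\{i\})$ all lie in $\{0,1\}$. Put
\[
\Psi(s)=\frac1s\ln\E_{p_s}e^{sG},\qquad
M(s)=\max_{T\subseteq[N]}\Big\{\E^T_{\bar p_s,p_s}G-(\bar p_s-\theta)|T|\Big\}.
\]
Then $\Psi(s)\le\E_\theta G$ for all $s>0$. If $\Psi(t)\ge\E_\theta G-\Lambda$ with $0<\Lambda\le N$, then
\begin{equation}\label{eq:stab}
\Psi(t)\le M(t)+CN^{2/3}\Lambda^{1/3}.
\end{equation}
\end{lemma}

For $G=\nu$ and $s=\ln2$, the first assertion is Samorodnitsky's inequality for linear codes \cite{sam}. We identify its deficit as an integral of dual total correlations. The approximation of a measure with small dual total correlation by a mixture of product measures is due to Austin \cite{austin}; see also Eldan \cite{eldan}. Step (II) proves the version that we need.

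\begin{proof}
Entropies in this proof are Shannon entropies in nats.

(I) Fix $s$, and write $p=p_s$ and $\bar p=\bar p_s$. Let $Q$ be the probability law proportional to $e^{sG}\,\Prob_p$. Let $\xi$ be the indicator vector of $S$ under $Q$, and let $\xi_{-i}$ omit coordinate $i$. Then
\begin{equation}\label{eq:cond}
Q(\xi_i=1\mid\xi_{-i})=p+(\bar p-p)\,b_i .
\end{equation}
With $B=\sum_i\E_Qb_i$, this gives $\E_Q|S|-pN=(\bar p-p)B$. Differentiating $s\Psi(s)$ and using \eqref{eq:curve}, we obtain
\begin{equation}\label{eq:deriv}
\Psi(s)+s\Psi'(s)=\E_QG-(\bar p-\theta)B .
\end{equation}

Let $\mathsf D=H(\xi)-\sum_iH(\xi_i|\xi_{-i})$ be the dual total correlation. The chain rule gives $0\le\mathsf D\le N\ln2$. Since $\Prob_p$ is a product law,
\[
\mathsf D=\sum_i\E_Q\,D\big(Q(\xi_i=1\mid\xi_{-i})\,\big\|\,p\big)-D(Q\|\Prob_p)
=s(\bar p-\theta)B-s\big(\E_QG-\Psi(s)\big).
\]
Comparing with \eqref{eq:deriv} yields
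\begin{equation}\label{eq:flow}
\Psi'(s)=-\mathsf D/s^2 .
\end{equation}
So $\Psi$ is nonincreasing. It tends to $\E_\theta G$ as $s\to0$, which proves the first assertion.

(II) We show that for $s\in[t/2,t]$,
\begin{equation}\label{eq:meanfield}
\Psi(s)\le M(s)+C\sqrt{N\mathsf D}.
\end{equation}
For $0\le j<N$, let $\phi(j)$ be the average of $H(\xi_i|\xi_A)-H(\xi_i|\xi_{-i})$ over all sets $A$ of size $j$ and all $i\notin A$. This sequence is nonnegative and nonincreasing. The chain rule in a uniformly random order gives $\sum_j\phi(j)=\mathsf D$, so $\phi(j)\le\mathsf D/(j+1)$. Taking $j=\lfloor\sqrt{N\mathsf D}\rfloor$, we find a set $A$ with
\[
|A|\le\sqrt{N\mathsf D},\qquad \sum_{i\notin A}I(\xi_i;\xi_{-i}\mid\xi_A)\le\sqrt{N\mathsf D}.
\]

Let $T=T(\xi_A)$ be the set of $i\notin A$ with $\E_Q[b_i|\xi_A]\ge1/2$, and put $\pi_i=Q(b_i\ne\mathbf 1_T(i))$. For $i\notin A$, Pinsker's inequality and \eqref{eq:cond} give
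\[
I(\xi_i;\xi_{-i}\mid\xi_A)\ge2(\bar p-p)^2\,\E_Q\operatorname{Var}(b_i|\xi_A)\ge(\bar p-p)^2\pi_i .
\]
Hence $\sum_{i\notin A}\pi_i\le C\sqrt{N\mathsf D}$, and $B\ge\E_Q|T|-C\sqrt{N\mathsf D}$.

Given $\xi_A$, generate the other coordinates of $\xi$ one at a time from independent uniform variables $u_i\in[0,1]$. That is, set $\xi_i=1$ when $u_i$ is at most the conditional probability of $\xi_i=1$ given $\xi_A$ and the coordinates already generated. For every $i\in[N]$, set $\xi_i'=1$ when $u_i\le p+(\bar p-p)\mathbf 1_T(i)$, using fresh uniform variables for $i\in A$. Given $\xi_A$, the vector $\xi'$ has the product law with densities $\bar p$ on $T$ and $p$ elsewhere. By \eqref{eq:cond}, $\xi_i\ne\xi_i'$ has probability at most $\pi_i$ for $i\notin A$. Since one coordinate changes $G$ by at most one,
\[
\E_QG\le\E_Q\big[\E^T_{\bar p,p}G\big]+C\sqrt{N\mathsf D}.
\]
By \eqref{eq:deriv} and \eqref{eq:flow}, $\Psi(s)=\E_QG-(\bar p-\theta)B+\mathsf D/s$. The bounds on $\E_QG$ and $B$, together with $\mathsf D\le N$, give \eqref{eq:meanfield}.

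(III) Let $\eta=\frac t2(\Lambda/N)^{1/3}$. We have $\Psi(t-\eta)-\Psi(t)\le\Lambda$. By \eqref{eq:flow} and the mean value theorem, some $s\in[t-\eta,t]$ has $\mathsf D\le t^2\Lambda/\eta$. Coupling the product laws coordinatewise shows that $M(s)\le M(t)+CN\eta$. Therefore
\[
\Psi(t)\le\Psi(s)\le M(t)+CN\eta+C\sqrt{N\Lambda/\eta},
\]
which is \eqref{eq:stab}.
\end{proof}

From now on $p=p_t$ and $\bar p=\bar p_t$. The density $p$ is the one at which the two terms of \eqref{eq:Z} are equal. The next lemma bounds the terms of $M(t)$ for $G=\nu$.

\begin{lemma}\label{lem:product}
For every $T\subseteq[N]$,
\[
\E^T_{\bar p,p}\nu-(\bar p-\theta)|T|\le CN^{11/12}-c\,n^{-1/2}\min\{|T|,N-|T|\}.
\]
\end{lemma}

\begin{proof}
Put $\varphi(x,y)=\E^T_{x,y}\rho$, $\ell=\theta|T|+p|T^c|$, $\sigma=\rho(T)-\theta|T|$ and $\Delta=\E_\theta\nu$. The left side equals $\ell-\varphi(\bar p,p)$. All second partial derivatives of the multilinear extension of a submodular function are nonpositive, so $\varphi$ is concave in each variable.

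Since $\nu$ and $\rho$ are nondecreasing,
\[
\varphi(\theta,p)=\ell-\E^T_{\theta,p}\nu\ge\ell-\Delta,\qquad
\varphi(1,\theta)\ge\varphi(\theta,\theta)=\theta N-\Delta .
\]
Concavity in $y$ on $[0,\theta]$ gives
\[
\varphi(1,p)\ge\Big(1-\frac p\theta\Big)\rho(T)+\frac p\theta(\theta N-\Delta)\ge\ell-\Delta+\Big(1-\frac p\theta\Big)\sigma .
\]
Concavity in $x$ on $[\theta,1]$ then gives
\[
\varphi(\bar p,p)\ge\ell-\Delta+\frac{\bar p-\theta}{1-\theta}\Big(1-\frac p\theta\Big)\sigma .
\]
Now apply Lemma~\ref{lem:three}(a) and (b).
\end{proof}

\subsection{Mixed Sets at the Critical Density}

\begin{lemma}\label{lem:mixed}
$\E_p\big[q^{\nu(S)}\,\mathbf 1\{S\text{ is mixed}\}\big]\le\eps$.
\end{lemma}

\begin{proof}
Put $w_s(S)=\Prob_{p_s}(S)\,e^{s\nu(S)}$ and $a=N^{39/40}$. We cover the mixed sets by four classes and bound the sum of $w_t$ over each.

(I) \emph{Sets with $1\le\nu\le a$.} We use a thinning argument in the spirit of \cite{tz,psz}. Start from a set of law $\Prob_\theta$, and delete each element after an independent exponential time of rate one. At time $\tau=\ln(\theta/p)\ge c$ the set has law $\Prob_p$. Let $a'=\lfloor N^{119/120}\rfloor$. By Lemma~\ref{lem:three}(a) and the bounded differences inequality, the initial value of $\nu$ exceeds $a'$ with probability at most $\exp(-cN^{59/60})$.

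While $\nu=i\ge1$, the subcode supported in the current set has a support of at least $d_i$ elements. Deleting one of these lowers $\nu$ by one, and other deletions leave the subcode unchanged. So the time spent at $\nu=i$ is, conditionally on the past, exponential with rate at least $d_i$. Given an initial set with $\nu\le a'$, the total time $\Theta_j$ spent at $\nu\ge j$ therefore satisfies
\[
\E\,e^{d_j\Theta_j/2}\le\prod_{i=j}^{a'}\Big(1-\frac{d_j}{2d_i}\Big)^{-1}
\le\exp\Big(d_j\sum_{i=1}^{a'}\frac1{d_i}\Big)\le e^{\tau d_j/4}.
\]
The last step uses Lemma~\ref{lem:three}(c). Markov's inequality gives
\[
\Prob_p(\nu\ge j)\le e^{-\tau d_j/4}+\exp(-cN^{59/60}),\qquad1\le j\le a .
\]
Lemma~\ref{lem:three}(c) also gives $tj\le\tau d_j/8$. Since $39/40<59/60$, this class has weight at most
\[
\sum_{1\le j\le a}e^{tj}\,\Prob_p(\nu\ge j)\le Ne^{-\tau d_1/8}+N\exp\big(ta-cN^{59/60}\big)\le\eps .
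\]

(II) \emph{Sets with $1\le\nu^*\le a$.} By \eqref{eq:dual}, $w_t(S)=\Prob_{1-\bar p}(S^c)\,e^{t\nu^*(S)}$. The number $1-\bar p$ is the value of $p_t$ with $1-\theta$ in place of $\theta$. So (I), applied to $\cC^\perp=\cC_{n,N-k}$, bounds this class by $\eps$.

To describe the last two classes, put
\[
u(S)=\frac{\nu(S)}{\bar p-\theta},\qquad v(S)=\frac{\rho(S)-pN}{\theta-p}.
\]

(III) \emph{Sets with $|u-v|>a/2$.} By \eqref{eq:curve},
\[
\frac{\partial}{\partial s}\ln w_s(S)\Big|_{s=t}
=\nu(S)-\frac{\bar p-\theta}{\bar p-p}\,(|S|-pN)
=\frac{(\bar p-\theta)(\theta-p)}{\bar p-p}\,(u-v).
\]
The second derivative is at most $CN$ in absolute value on $[t/2,2t]$. Let $\eta$ be a small enough constant multiple of $a/N$. Taylor's formula shows that $w_t\le e^{-ca^2/N}(w_{t-\eta}+w_{t+\eta})$ on this class. By the first assertion of Lemma~\ref{lem:stab} and Lemma~\ref{lem:three}(a), the sum of $w_{t\pm\eta}$ over all sets is at most $\exp(CN^{11/12})$. So the class has weight at most $2\exp(CN^{11/12}-cN^{19/20})\le\eps$.

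(IV) \emph{Sets with $\nu>a$, $\nu^*>a$ and $|u-v|\le a/2$.} Here $u>a$, and $v<N-a$ by \eqref{eq:dual}. Hence $u<N-a/2$ and $v>a/2$. Equivalently,
\[
\nu(S)\le\nu_0:=\big\lfloor(\bar p-\theta)(N-a/2)\big\rfloor,\qquad
\rho(S)\ge\rho_0:=\big\lceil pN+(\theta-p)a/2\big\rceil
\]
up to strictness, and these two inequalities are all that we use. Define, on all sets,
\[
G(S)=\min\{\nu(S),\ \nu_0,\ |S|-\rho_0\}.
\]
Then $G=\nu$ on this class. The increments of $G$ lie in $\{0,1\}$, because it is a minimum of integer-valued functions with that property.

We bound $\E^T_{\bar p,p}G-(\bar p-\theta)|T|$ in three ranges.
\begin{itemize}
\item If $|T|\le a/4$, then $G\le|S|-\rho_0$ gives the bound $pN+(\theta-p)|T|-\rho_0\le-(\theta-p)a/4$.
\item If $|T|\ge N-a/4$, then $G\le\nu_0$ gives the bound $-(\bar p-\theta)a/4$.
\item Otherwise, $G\le\nu$ and Lemma~\ref{lem:product} give the bound $CN^{11/12}-ca/\sqrt n$.
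\end{itemize}
In the notation of Lemma~\ref{lem:stab}, this shows that $M(t)\le-ca/\sqrt n$. Also $\E_\theta G\le\E_\theta\nu\le CN^{11/12}$. If $\Psi(t)\ge-N^{11/12}$, then \eqref{eq:stab} applies with $\Lambda=CN^{11/12}$ and gives
\[
-N^{11/12}\le-c\,n^{-1/2}N^{39/40}+CN^{35/36}.
\]
This is false for large $n$, since $39/40>35/36$. Hence the class has weight at most $\E_pe^{tG}=e^{t\Psi(t)}\le\exp(-tN^{11/12})\le\eps$.
\end{proof}

\subsection{All Densities}

\begin{proof}[Proof of Theorem~\ref{thm:Z}]
Put $Z(S)=q^{|S|-\theta N}$, so that $\E_xZ=q^{k-N}(1-x+qx)^N$. By \eqref{eq:dual},
\begin{equation}\label{eq:sandwich}
1+Z-\min\{1,Z\}\le q^\nu\le1+Z+q^\nu\,\mathbf 1\{S\text{ is mixed}\}.
\end{equation}

Suppose first that $x\le p$. Monotonicity, the identity $Z\,\Prob_p=\Prob_{\bar p}$ and Hoeffding's inequality give
\[
\E_x\min\{1,Z\}\le\Prob_p(|S|\ge\theta N)+\Prob_{\bar p}(|S|<\theta N)\le2e^{-cN}.
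\]
This proves the lower bound in \eqref{eq:Z}, for every linear code.

For the upper bound, let $m_0=\lceil pN\rceil<\theta N$. If $|S|\ge m_0$, then $\Prob_x(S)\le\Prob_p(S)$, so the mixed sets of these sizes contribute at most $\eps$ by Lemma~\ref{lem:mixed}. Let $\chi(m)$ be the average of $q^\nu\mathbf 1\{\nu\ge1\}$ over the sets of size $m$. It is nondecreasing in $m$, so the smaller mixed sets contribute at most $\chi(m_0)$. Every set of size $m_0$ has $\nu^*\ge1$ by \eqref{eq:dual}, and $\Prob_p(|S|=m_0)\ge c/\sqrt N$. Lemma~\ref{lem:mixed} therefore gives $\chi(m_0)\le\eps$. With \eqref{eq:sandwich}, this proves \eqref{eq:Z} for $x\le p$.

Now let $x\ge p$, and put $x^*=(1-x)/(1-x+qx)\le1-\bar p$. By \eqref{eq:dual},
\[
\E_x\,q^{\nu_\cC}=(\E_xZ)\;\E_{x^*}\,q^{\nu_{\cC^\perp}},\qquad
q^{-k}(1-x^*+qx^*)^N=\frac1{\E_xZ}.
\]
The case already proved applies to $\cC^\perp$ at density $x^*$. It gives $\E_xq^{\nu_\cC}=(1+\eps)(1+\E_xZ)$, and the lower bound again holds for every linear code.
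\end{proof}

\section{A Discussion on Orders at Most One}\label{sec:disc}

A standard information-spectrum argument shows that no map, linear or not, can satisfy \eqref{eq:hash} at these orders.

\begin{proposition}\label{prop:converse}
Let $0<\alpha\le1$, and let $(X,Y)$ be a memoryless source for which $P_{X|Y}(X|Y)$ is not almost surely constant. Put $h=H_\alpha(X|Y)$. There is $c>0$, depending on $\alpha$ and the source, such that for large $N$, every map $f$ into $k$ bits with $|k-Nh|\le1$ satisfies
\[
Nh-H_\alpha\big(f(X^{1:N})\,\big|\,Y^{1:N}\big)\ge
\begin{cases}c\sqrt N,&\alpha=1,\\ cN,&0<\alpha<1.\end{cases}
\]
\end{proposition}

\begin{proof}
Draw $y^{1:N}$ from $\tilde P$, and then $x^{1:N}$ from its conditional law. The variable $\imath=-\log P(x^{1:N}|y^{1:N})$ is a sum of $N$ bounded, nonconstant, i.i.d.\ terms.

(I) Let $\alpha=1$ and $\imath_f=-\log P(f(x^{1:N})|y^{1:N})\le\imath$. The left side equals $\E(\imath-\imath_f)$, which is at least $\E(\imath-k)_+-\E(\imath_f-k)_+$. The first term is at least $c\sqrt N$ by the central limit theorem. The second is at most $\log e$, since $\Prob(\imath_f>k+u)\le2^{-u}$.

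(II) Let $\alpha<1$ and $s=1-\alpha$, so that $\E\,2^{s\imath}=2^{sNh}$. Split the conditional probability of each value of $f$ according to whether $\imath>k$. Subadditivity and concavity of $u\mapsto u^\alpha$ give
\[
2^{\,sH_\alpha(f(X^{1:N})|Y^{1:N})}\le2^{sk}\,\Prob(\imath>k)^\alpha+\E\big[2^{s\imath}\mathbf 1\{\imath\le k\}\big].
\]
The logarithmic moment generating function of one summand is strictly convex. So the mean of $\imath/N$ is a constant below $h$, while under the law tilted by $2^{s\imath}$ it is a constant above $h$. By Hoeffding's inequality, both terms are at most $2^{sNh-cN}$.
\end{proof}

For a uniform bit observed through a nontrivial BEC, Theorem~\ref{thm:main}(c) and Proposition~\ref{prop:converse} place the change of behavior exactly at order one. At $k=\lfloor Nh\rfloor$, the entropy missing from $V^{1:k}$ is linear in $N$ for $0<\alpha<1$, at least of order $\sqrt N$ for $\alpha=1$, and bounded for $\alpha>1$.

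\section{Concluding Remarks}

At orders $\alpha\ge2$, the sorted polar transformation polarizes every binary memoryless source with $0<H_\alpha(X|Y)<1$ within a bounded window. At order $2$ it is optimal among linear maps up to a negligible error.

Three limitations remain. First, general sources are not covered for $1<\alpha<2$. Lemma~\ref{lem:basic} fails in that range, because $g(d)\sim\alpha d^2/2$ as $d\to0$. Second, our exponents were chosen for simplicity, and the estimates take effect only at very large lengths. Third, the sorted transformation is fast to evaluate, which suffices for extraction, but we give no fast successive decoder for it.

\end{document}
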